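\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dx}{\mathrm{d}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator*{\argmax}{arg\,max}

\begin{document}

\title{\bf A Wilks Inequality for Locally Symmetric Cube-Root and Isotonic Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper shows that chi-square critical values remain valid in a class of irregular problems where Wilks' theorem fails. Suppose that an estimator of $q$ parameters is a continuous function of Gaussian noise, and that its error changes sign under a linear reflection preserving the law of the noise. We prove that the squared length of the smallest shift of the noise that removes the error is stochastically dominated by $\chi^2_q$. The likelihood ratio statistic of a convex Gaussian model with known variance inherits this bound in finite samples, provided that the model and the hypothesis are symmetric about the true mean. For cube-root M-estimators that satisfy conditions of the Kim--Pollard type and have a limiting noise process with stationary increments, the empirical likelihood region has coverage tending to zero. Its convex hull, however, has at least the nominal limiting coverage and shrinks at the rate $n^{-1/3}$, without tuning, resampling, or sample splitting. Lastly, boundary-corrected isotonic regressions give intervals of the same order for sharp and fuzzy monotone regression discontinuity designs with positive, H\"older continuous slopes near the cutoff. All asymptotic statements are for a fixed distribution.
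\end{abstract}

\noindent\textbf{JEL classification:} C12, C14, C31.

\section{Introduction}

The isotonic regression, the maximum score estimator, and their relatives are attractive because they can be computed without a bandwidth. They converge at the rate $n^{-1/3}$ to non-Gaussian limits that involve nuisance parameters; see Kim and Pollard (1990). The ordinary bootstrap does not estimate these limits consistently; see Abrevaya and Huang (2005) and Sen, Banerjee, and Woodroofe (2010). Inference therefore tends to bring back the tuning that the point estimator avoided. The available remedies include subsampling, see Delgado, Rodr\'iguez-Poo, and Wolf (2001); a bootstrap with an estimated Hessian, see Cattaneo, Jansson, and Nagasawa (2020); and resampling from a fitted generative model, see Tran, Ye, Ding, and Han (2026).

Babii and Kumar (2019) ask whether a standard inferential tool can be used unchanged in monotone regression discontinuity designs. They derive the limit laws of boundary-corrected isotonic regressions and propose a trimmed wild bootstrap for sharp designs, accepting the slower rate $n^{-1/4}$ in exchange. They give no inference procedure for fuzzy designs. Their question is our starting point. We show by example in Section~\ref{sec:boot} that the trimmed bootstrap is inconsistent, so the question needs another answer.

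Several existing methods avoid smoothing parameters. Banerjee and Wellner (2001) find a pivotal limit, which is not chi-square, for the likelihood ratio test of one value of a monotone function. Rosen and Ura (2025) obtain finite-sample tests in the binary choice model with a conditional median restriction. Two generic methods split the sample. Kuchibhotla, Balakrishnan, and Wasserman (2024) take the hull of estimates computed on disjoint batches, which is valid for median-unbiased estimators, and Mallick, Sarkar, and Kuchibhotla (2023) prove the required symmetry for the isotonic regression. Takatsu and Kuchibhotla (2025) compare each parameter value with a held-out estimate through a studentized difference of criteria. We also use symmetry and studentized differences. To our knowledge, however, no earlier result justifies chi-square critical values for cube-root estimators computed on the full sample.

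In this paper, we show that Wilks' theorem survives as an inequality when differentiability is replaced by a reflection symmetry. Theorem~\ref{thm:main} states this for Gaussian experiments. It has three consequences.

First, in a convex Gaussian model with known variance, the likelihood ratio statistic for $q$ restrictions is dominated by $\chi^2_q$ whenever the model and the restrictions are symmetric about the true mean (Theorem~\ref{thm:lr}). In particular, the Banerjee--Wellner law is dominated by $\chi^2_1$. Some condition is needed, since Batlle, Patil, Stanley, Owhadi, and Kuusela (2023) disprove the chi-square bound for general constrained models.

Second, consider a cube-root M-estimator that satisfies conditions of the Kim--Pollard type and whose limiting noise has stationary increments. Collect the parameter values that no competitor beats in a paired test with the critical value $(\chi^2_{q,1-\alpha})^{1/2}$. This set contains the true value with probability tending to zero. Nevertheless, its convex hull covers any $q$ given independent linear combinations of the parameter with limiting probability at least $1-\alpha$, and has diameter $O_P(n^{-1/3})$. The same is true of the empirical likelihood region of Owen (1990). This is Theorem~\ref{thm:cube}.

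Third, empirical likelihood gives valid intervals of length $O_P(n^{-1/3})$ in sharp and fuzzy isotonic regression discontinuity designs, provided that the slopes near the cutoff are positive and H\"older continuous (Theorem~\ref{thm:rdd}). The boundary correction can be chosen from a wide range of rates.

The main technical difficulty is that the likelihood ratio is the squared distance to a rough set that has no tangent space on the relevant scale. For one restriction, the Gaussian isoperimetric inequality controls this distance. For several restrictions we use the waist inequality of Gromov (2003), in its form for odd maps. A further difficulty is that an argmax is discontinuous. We treat it as a correspondence and show that the true value almost surely avoids the boundary of the limiting region.

The paper is organized as follows. Section~\ref{sec:general} develops the general theory. Section~\ref{sec:rdd} treats regression discontinuity designs, and Section~\ref{sec:conclusion} concludes. All proofs are in the Appendix.

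\section{The Wilks inequality}\label{sec:general}

We write $|\cdot|$ for the Euclidean norm, $\conv$ for the convex hull, and $\one$ for the vector of ones or an indicator. We write $U\preceq\chi^2_q$ if $\Pr(U\le x)\ge\Pr(\chi^2_q\le x)$ for all $x$. Weak convergence is understood as in van der Vaart and Wellner (1996), and inner or outer probabilities are used for events not known to be measurable.

\subsection{Gaussian experiments}

Let $G$ be a centered Gaussian element of a separable Banach space $\B$, with Cameron--Martin space $(\Hs,\|\cdot\|_\Hs)$. For a standard normal vector, $\|\cdot\|_\Hs$ is the Euclidean norm. For a process, $\Hs$ is the reproducing kernel Hilbert space of its covariance. We think of $T(G)$ as the error of an estimator, and we allow it to be a set in order to accommodate ties.

\begin{assumption}\label{as:sym}
For every $g\in\B$, $T(g)$ is a non-empty compact convex subset of $\R^q$. Moreover, (i) $T$ is locally bounded and has a closed graph; (ii) there is a bounded linear map $R:\B\to\B$ such that $R^2=I$, $RG$ has the law of $G$, and $T(Rg)=-T(g)$ for all $g$.
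\end{assumption}

Condition (i) holds for every continuous function. Put
\[
\Delta(g)=\inf\left\{\|h\|_\Hs:\;h\in\Hs,\;0\in T(g+h)\right\}.
\]
In a Gaussian shift experiment with an unrestricted mean, $\Delta^2(G)$ is the likelihood ratio statistic for the hypothesis that the estimator, applied to the mean, returns the true value.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{as:sym} is satisfied. Then $\Delta^2(G)\preceq\chi^2_q$.
\end{theorem}

The bound cannot be improved. If $T$ is linear and $T(G)$ has a non-singular covariance matrix $\Sigma$, then $\Delta^2(G)=T(G)^\top\Sigma^{-1}T(G)$ is exactly $\chi^2_q$. Among symmetric problems, the regular ones are thus the least favorable.

\subsection{Likelihood ratio tests under shape restrictions}

Let $Y\sim N(\mu,I_n)$, where $\mu$ belongs to a closed convex set $\mathcal K\subset\R^n$, and let $\psi:\mathcal K\to\R^q$ be continuous. The likelihood ratio statistic at the true value of $\psi$ is
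\[
\mathrm{LR}=\min_{\nu\in\mathcal K:\,\psi(\nu)=\psi(\mu)}|Y-\nu|^2-\min_{\nu\in\mathcal K}|Y-\nu|^2 .
\]

\begin{theorem}\label{thm:lr}
Suppose that an orthogonal matrix $R$ with $R^2=I$ maps $\mathcal K-\mu$ onto itself, and that $\psi(\mu+Rx)+\psi(\mu+x)=2\psi(\mu)$ for all $x\in\mathcal K-\mu$. Then $\mathrm{LR}\preceq\chi^2_q$.
\end{theorem}

For examples, take a design in $\R^p$ that is symmetric about the origin and contains it. In the isotonic regression with an odd regression function, the theorem applies to the value at the origin with $(Rx)(z)=-x(-z)$. This holds in every dimension and for every degree of flatness. In the convex regression with a quadratic regression function, it applies to any vector of central differences with $(Rx)(z)=x(-z)$.

\begin{remark}
Let $n$ be even, let $\mathcal K$ be the monotone cone, and put $\mu_i=(i-(n+1)/2)/n$ and $\psi(\nu)=\nu_{n/2}+\nu_{n/2+1}$. The hypothesis $\nu_{n/2}\le0\le\nu_{n/2+1}$ is weaker than $\psi(\nu)=0$, so its likelihood ratio statistic is also dominated by $\chi^2_1$. That statistic converges in law to the Banerjee--Wellner variable $\mathbb D$; see Bagchi, Banerjee, and Stoev (2016) for equally spaced designs.\footnote{Our centering moves the mean by $O(n^{-1/2})$ in norm, which does not affect the limit.} Hence $\mathbb D\preceq\chi^2_1$.
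\end{remark}

\begin{remark}\label{rem:boundary}
The symmetry cannot be dropped, and it fails at the boundary. Take the monotone cone with $\mu=0$ and $\psi(\nu)=\nu_1$. Then $\mathrm{LR}\ge\sum_i\min(\hat\mu_i,0)^2$, where $\hat\mu$ is the isotonic fit. Since $\E|\hat\mu|^2=\sum_{j\le n}1/j$, see Soloff, Guntuboyina, and Pitman (2019), and the two signs contribute equally, $\E\,\mathrm{LR}\ge\frac12\log n$.
\end{remark}

\subsection{Cube-root estimators}\label{sec:cube}

Let $(Z_i)_{i=1}^n$ be an i.i.d.\ sample from $P$. Consider an estimator that maximizes $\sum_ig_\theta(Z_i)$ over a compact set $\Theta\subset\R^d$. Only differences of criteria matter, so we normalize $g_{\theta_0}=0$ at the true value $\theta_0$. We are interested in $A\theta_0$, where $A$ is a $q\times d$ matrix of rank $q$.

Fix $\alpha\in(0,1)$ and let $r>0$ solve $\Pr(\chi^2_q\le r^2)=1-\alpha$. The empirical likelihood weights are
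\[
\W_n=\Big\{w\in(0,\infty)^n:\;\sum_{i=1}^nw_i=n,\;-2\sum_{i=1}^n\log w_i\le r^2\Big\}.
\]
We study the empirical likelihood region
\[
\hat\Theta^{EL}=\bigcup_{w\in\W_n}\argmax_{\theta\in\Theta}\sum_{i=1}^nw_ig_\theta(Z_i)
\]
and the region of paired comparisons
\[
\hat\Theta^{PC}=\Big\{\theta\in\Theta:\;\sum_{i=1}^n(g_{\vartheta}-g_\theta)(Z_i)\le r\Big(\sum_{i=1}^n(g_{\vartheta}-g_\theta)^2(Z_i)\Big)^{1/2}\text{ for all }\vartheta\in\Theta\Big\}.
\]
For a smooth criterion, the comparisons with $\vartheta\to\theta$ reduce to the usual score test.

\begin{assumption}\label{as:cube}
$\theta_0$ is interior to $\Theta$, and (i) $\{g_\theta\}$ is a jointly measurable, uniformly bounded VC-subgraph class, and every positively weighted sample criterion attains its maximum; (ii) $Pg_\theta=-\frac12(\theta-\theta_0)^\top V(\theta-\theta_0)+o(|\theta-\theta_0|^2)$ with $V$ positive definite, and $\sup_{|\theta-\theta_0|\ge\delta}Pg_\theta<0$ for all $\delta>0$; (iii) the envelopes $\bar g_\delta=\sup_{|\theta-\theta_0|\le\delta}|g_\theta|$ satisfy $P\bar g_\delta^2\le C\delta$; (iv) as $\delta\downarrow0$,
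\[
\delta^{-1}P(g_{\theta_0+\delta s}-g_{\theta_0+\delta t})^2\to\rho(s-t)
\]
uniformly on compact sets, where $\rho$ is continuous and $\rho(s)>0$ for $s\ne0$.
\end{assumption}

These conditions are of the type used by Kim and Pollard (1990). The substantive addition is that the limit in (iv) depends only on $s-t$. This makes the limiting process invariant under $s\mapsto-s$. It requires no symmetry of the data, but it excludes, for instance, a threshold at which the noise variance jumps.

\begin{theorem}\label{thm:cube}
Suppose that Assumption~\ref{as:cube} is satisfied, and let $\hat\Theta$ be either $\hat\Theta^{EL}$ or $\hat\Theta^{PC}$. Then
\begin{enumerate}
\item[(i)] $\liminf_{n\to\infty}\Pr\big(A\theta_0\in\conv A\hat\Theta\big)\ge1-\alpha$;
\item[(ii)] $\sup_{\theta\in\hat\Theta}|\theta-\theta_0|=O_P(n^{-1/3})$;
\item[(iii)] $\Pr(\theta_0\in\hat\Theta)\to0$.
\end{enumerate}
\end{theorem}

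By part (iii), some competitor beats the true value in large samples. By part (i), the true value is nevertheless surrounded by unbeaten values. Once the hull is taken, the degrees of freedom account for all the comparisons. They count only the parameters of interest, as in the regular theory.

For the maximum score estimator, the criterion is $(2Y-1)\one\{X_1+X_2^\top\theta\ge0\}$ with $Y\in\{0,1\}$. Suppose that $X_2$ is bounded, that $\E X_2X_2^\top$ is non-singular, and that $X_1$ has a bounded, continuous, positive conditional density $f(\cdot|X_2)$. Then conditions (i), (iii), and (iv) hold, with $\rho(s)=\E[f(-X_2^\top\theta_0|X_2)\,|X_2^\top s|]$, and (ii) is the usual identification and curvature condition. Here a paired comparison is McNemar's test. Thus the range of a coefficient over all classifiers that no other classifier beats at the critical value $1.96$ is an asymptotically valid 95\% interval.

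\section{Isotonic regression discontinuity designs}\label{sec:rdd}

\subsection{Setup}

Let $X\in[-1,1]$ be the running variable, with the cutoff at zero, and let $Y\in\R^k$ be a vector of responses. Put $m(x)=\E[Y|X=x]$ and $\varepsilon=Y-m(X)$. The subscripts $+$ and $-$ denote one-sided limits at zero. The parameter of interest is
\[
\theta=\varphi(\delta)\in\R^q,\qquad\delta=m_+-m_-.
\]
In a sharp design, $\varphi$ is the identity and $k$ is the number of outcomes. In a fuzzy design, the second response is the treatment indicator and $\varphi(\delta)=\delta_1/\delta_2$.

\subsection{Estimators}

For positive weights $w$, let $\hat m^w$ be the weighted isotonic regression, computed separately for each response and each side of the cutoff. Between design points we use the fitted value at the next design point on the right.

In view of Remark~\ref{rem:boundary}, we evaluate the fits away from the cutoff. Babii and Kumar (2019, Theorem 2.1(i)) show that slow boundary corrections restore the symmetric interior limit but leave a dominant bias. We remove the bias by the familiar device of linear extrapolation. For a sequence $b_n\downarrow0$, put
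\[
\hat\delta(w)=2\hat m^w(b_n)-\hat m^w(2b_n)-2\hat m^w(-b_n)+\hat m^w(-2b_n).
\]
With $\W_n$ as in Section~\ref{sec:cube}, the confidence region is
\[
\hat C_n=\conv\big\{\varphi(\hat\delta(w)):\;w\in\W_n\big\}.
\]

\subsection{Large sample coverage}

\begin{assumption}\label{as:rdd}
$(Y_i,X_i)_{i=1}^n$ is an i.i.d.\ sample such that (i) $m$ is bounded and $\E[|\varepsilon|^4|X]\le C$; (ii) $X$ has a density $f$ with limits $f_\pm\in(0,\infty)$; (iii) $\Sigma(x)=\mathrm{Var}(Y|X=x)$ has positive definite limits $\Sigma_\pm$; (iv) on each side of zero and near it, $m'$ exists and is H\"older continuous of order $\beta>0$, and all coordinates of $m'_\pm$ are positive; (v) each coordinate of $m$ is non-decreasing on each side of zero; (vi) $\varphi$ is continuously differentiable near $\delta$, and its Jacobian $A$ at $\delta$ has rank $q$.
\end{assumption}

\begin{theorem}\label{thm:rdd}
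Suppose that Assumption~\ref{as:rdd} is satisfied, that $n^{1/3}b_n\to\infty$, and that $n^{1/3}b_n^{1+\beta}\to0$. Then
\[
\liminf_{n\to\infty}\Pr(\theta\in\hat C_n)\ge1-\alpha\qquad\text{and}\qquad\sup_{\vartheta\in\hat C_n}|\vartheta-\theta|=O_P(n^{-1/3}).
\]
\end{theorem}

The choice $b_n=cn^{-1/3}\log n$ works for all $c>0$ and $\beta>0$, so the smoothness need not be known. The region requires no estimate of a slope, a density, a variance, or the correlation between the outcome and the treatment. The result is for a fixed distribution. Two-sided intervals that shrink and are valid uniformly over all monotone functions do not exist; see the discussion in Kwon and Kwon (2020), who obtain uniform coverage under a known Lipschitz bound.

\section{Conclusion}\label{sec:conclusion}

This paper shows that a reflection symmetry of the Gaussian experiment is enough for chi-square critical values to be valid. The symmetry is present in cube-root problems with stationary increments, and a slow boundary correction restores it in monotone regression discontinuity designs.

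Several questions remain. The regions may be conservative, and we have not determined their exact limiting coverage or studied them in simulations. Computing them efficiently in high dimensions is a separate problem. It would also be useful to extend Theorem~\ref{thm:lr} from exactly symmetric to locally symmetric regression functions in the multivariate isotonic and convex models.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Abrevaya, J., and J. Huang (2005). On the bootstrap of the maximum score estimator. \emph{Econometrica} 73.

Akopyan, A., and R. Karasev (2020). Gromov's waist of non-radial Gaussian measures and radial non-Gaussian measures. In \emph{Geometric Aspects of Functional Analysis}. Springer.

Babii, A., and R. Kumar (2019). Isotonic regression discontinuity designs. arXiv:1908.05752.

Bagchi, P., M. Banerjee, and S. Stoev (2016). Inference for monotone functions under short- and long-range dependence. \emph{J. Amer. Statist. Assoc.} 111. arXiv:1401.3034.

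Banerjee, M., and J. A. Wellner (2001). Likelihood ratio tests for monotone functions. \emph{Ann. Statist.} 29.

Batlle, P., P. Patil, M. Stanley, H. Owhadi, and M. Kuusela (2023). Optimization-based frequentist confidence intervals for functionals in constrained inverse problems: resolving the Burrus conjecture. Preprint.

Bogachev, V. I. (1998). \emph{Gaussian Measures}. American Mathematical Society.

Caffarelli, L. A. (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. \emph{Comm. Math. Phys.} 214.

Cattaneo, M. D., M. Jansson, and K. Nagasawa (2020). Bootstrap-based inference for cube root asymptotics. \emph{Econometrica} 88.

Delgado, M. A., J. M. Rodr\'iguez-Poo, and M. Wolf (2001). Subsampling inference in cube root asymptotics with an application to Manski's maximum score estimator. \emph{Econom. Lett.} 73.

Gromov, M. (2003). Isoperimetry of waists and concentration of maps. \emph{Geom. Funct. Anal.} 13.

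Kim, J., and D. Pollard (1990). Cube root asymptotics. \emph{Ann. Statist.} 18.

Klartag, B. (2017). Convex geometry and waist inequalities. \emph{Geom. Funct. Anal.} 27.

Kuchibhotla, A. K., S. Balakrishnan, and L. Wasserman (2024). The HulC: confidence regions from convex hulls. \emph{J. R. Stat. Soc. B} 86.

Kwon, K., and S. Kwon (2020). Inference in regression discontinuity designs under monotonicity. arXiv:2011.14216.

Mallick, S., S. Sarkar, and A. K. Kuchibhotla (2023). Generalized asymptotic limit theory and inference for isotonic regression. arXiv:2310.20058.

McCann, R. J. (1995). Existence and uniqueness of monotone measure-preserving maps. \emph{Duke Math. J.} 80.

Owen, A. B. (1990). Empirical likelihood ratio confidence regions. \emph{Ann. Statist.} 18.

Rosen, A. M., and T. Ura (2025). Finite sample inference for the maximum score estimand. \emph{Rev. Econ. Stud.}

Samorodnitsky, G., and M. S. Taqqu (1994). \emph{Stable Non-Gaussian Random Processes}. Chapman and Hall.

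Sen, B., M. Banerjee, and M. Woodroofe (2010). Inconsistency of bootstrap: the Grenander estimator. \emph{Ann. Statist.} 38.

Soloff, J. A., A. Guntuboyina, and J. Pitman (2019). Distribution-free properties of isotonic regression. \emph{Electron. J. Stat.} 13.

Takatsu, K., and A. K. Kuchibhotla (2025). Bridging root-$n$ and non-standard asymptotics: adaptive inference in M-estimation. Preprint.

Tran, L., T. Ye, P. Ding, and F. Han (2026). Generative modeling for the bootstrap. arXiv:2602.17052.

van der Vaart, A. W., and J. A. Wellner (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\par}

\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand\thesection{A.\arabic{section}}
\renewcommand\theequation{A.\arabic{equation}}
\begin{center}{\LARGE\textbf{APPENDIX}}\end{center}

\section{Inconsistency of the trimmed wild bootstrap}\label{sec:boot}

Let $\hat m$ be the isotonic regression on $[0,1]$, and let $b=n^{-a}$ with $a\in(1/3,1)$. The trimmed wild bootstrap sets $\tilde m(x)=\hat m(x\vee b)$ and $\tilde\varepsilon_i=Y_i-\tilde m(X_i)$. It then computes the isotonic regression $\hat m^*$ of $Y_i^*=\tilde m(X_i)+\eta_i\tilde\varepsilon_i$, where the $\eta_i$ are independent multipliers. Theorem 2.2 of Babii and Kumar (2019) asserts that, after scaling by $n^{(1-a)/2}$, the bootstrap distribution function of $\hat m^*(b)-\hat m(b)$ is consistent at every point for that of $\hat m(b)-m(0)$. The following example satisfies the assumptions of that theorem and contradicts its conclusion at zero.

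\begin{proposition}
Let $X$ be uniform on $[0,1]$, let $m(x)=x$, let $\varepsilon$ be a fair random sign independent of $X$, and let $\eta_i\sim N(0,1)$. Then $\Pr(\hat m(b)>m(0))\to0$. However, for some $\kappa>0$,
\[
\liminf_{n\to\infty}\Pr\big\{{\Pr}^*(\hat m^*(b)>\hat m(b))\ge\kappa\big\}\ge1/2.
\]
\end{proposition}

\begin{proof}
Put $N=nb$. By Theorem 2.1(ii) of Babii and Kumar (2019), $\sqrt N\hat m(Lb)$ converges in law to $D/\sqrt L$ for every $L>0$. Here $D$ is the slope at one of the greatest convex minorant of a Brownian motion $W$ on $[0,\infty)$. Since $W_t/t\to0$ and $\inf_tW_t=-\infty$, we have $D<0$ almost surely. This proves the first claim.

Choose $c>0$ with $\Pr(D<-2c)>3/4$, and then $L>1$ with $\Pr(D/\sqrt L>-c)>3/4$. With limiting probability at least $1/2$, the following statements all hold:
\begin{itemize}
\item $\hat m(Lb)-\hat m(b)\ge c/\sqrt N$;
\item $[0,b]$ contains $k_0\ge N/2$ design points, and $|\tilde\varepsilon_i|\ge1/2$ at each of them;
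\item $[0,Lb]$ contains at most $2LN$ design points.
\end{itemize}
Condition on such data, ordered by $X_i$. We always have $|\tilde\varepsilon_i|\le3$ and $\tilde m\ge\hat m(b)$. For $j\ge k_0$, the times $t_j=N^{-1}\sum_{i\le j}\tilde\varepsilon_i^2$ therefore lie in $[1/8,9j/N]$. Embedding the multiplier sums in a Brownian motion gives
\[
N^{-1/2}\sum_{i\le j}\big(Y_i^*-\hat m(b)\big)\ge W_{t_j}+c\,(t_j/9-2L)_+ .
\]
The event that $W_t+c(t/9-2L)_+>0$ for all $t\ge1/8$ has some probability $\kappa>0$. On this event, the max--min formula yields $\hat m^*(b)\ge\min_{j\ge k_0}j^{-1}\sum_{i\le j}Y_i^*>\hat m(b)$.
\end{proof}

\section{Proofs of main results}

We use the following standard facts about a centered Gaussian element $G$ of a separable Banach space; see Bogachev (1998, Chapters 2 and 3).
\begin{itemize}
\item $\|h\|_\Hs=\sup\{\ell(h):\ell\in\B^*,\ \E\ell(G)^2\le1\}$, and closed balls of $\Hs$ are compact in $\B$.
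\item For an orthonormal basis $(e_j)$ of $\Hs$, $G=\sum_j\xi_je_j$ almost surely in $\B$, with independent standard normal $\xi_j$.
\item The laws of $G$ and $G+h$ are within $\|h\|_\Hs$ in total variation.
\item A bounded linear map that preserves the law of $G$ maps each closed centered ball of $\Hs$ onto itself.
\end{itemize}
Lemmas~\ref{lem:waist} and \ref{lem:tilt} are stated and proved in Section~\ref{sec:tech}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix any $r\ge0$. The set $\{g:0\in T(g)\}$ is closed and balls of $\Hs$ are compact. Hence the infimum defining $\Delta$ is attained when it is finite, and $\{\Delta\le r\}$ is closed.

Put $G_e=(G+RG)/2$ and $G_o=(G-RG)/2$. The Gaussian pair $(G_e,G_o)$ has the law of $(G_e,-G_o)$, so its components are uncorrelated and hence independent. We condition on $G_e=a$ and note that $Ra=a$.

Expand $G_o=\sum_j\xi_je_j$ in an orthonormal basis of its own Cameron--Martin space. If that space is finite-dimensional, pad the expansion with $e_j=0$. Since $RG_o=-G_o$, we have $Re_j=-e_j$. Since $\E\ell(G_o)^2\le\E\ell(G)^2$ for all $\ell\in\B^*$, we have $\|\sum_jx_je_j\|_\Hs\le|x|$.

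Let $t(g)$ be the point of $T(g)$ nearest to the origin. This function is locally bounded and satisfies $t(Rg)=-t(g)$. It is Borel because its graph is Borel. For $N>q$ and $x\in\R^N$, let $F_N(x)$ be the average of $t(a+\sum_{j\le N}y_je_j)$ over the ball $|y-x|\le1/N$. Then $F_N:\R^N\to\R^q$ is continuous and odd.

Let $E_N$ be the event that $F_N$ has a zero $x^N$ within distance $r$ of $(\xi_1,\dots,\xi_N)$. By Lemma~\ref{lem:waist}, $\Pr(E_N)\ge\Pr(\chi^2_q\le r^2)$. Hence infinitely many $E_N$ occur with at least this probability.

On that event, $h_N=\sum_{j\le N}(x^N_j-\xi_j)e_j$ converges in $\B$, along a subsequence, to some $h$ with $\|h\|_\Hs\le r$. The arguments of $t$ in the average $F_N(x^N)$ then converge uniformly to $G+h$. Fix $\eta>0$. By Assumption~\ref{as:sym}(i), the averaged values eventually lie in the closed $\eta$-neighborhood of $T(G+h)$. This neighborhood is convex, so it contains $F_N(x^N)=0$. Since $\eta$ is arbitrary, $0\in T(G+h)$ and $\Delta(G)\le r$. Integrating over $a$ completes the proof.
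\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lr}]
Let $\Pi$ be the projection on $\mathcal K$. Put $G=Y-\mu$ and $T(g)=\psi(\Pi(\mu+g))-\psi(\mu)$. The function $T$ is continuous. The projection on $\mathcal K-\mu$ commutes with $R$, so $T(Rg)=-T(g)$. By Theorem~\ref{thm:main}, it is enough to show that $\mathrm{LR}\le\Delta^2(G)$.

Suppose that $T(G+h)=0$. Then $\tilde\nu=\Pi(Y+h)$ satisfies the null hypothesis. Put $u=\Pi(Y)-\tilde\nu$. The projection inequality gives $(Y+h-\tilde\nu)^\top u\le0$, whence
\[
\mathrm{LR}\le|Y-\tilde\nu|^2-|Y-\tilde\nu-u|^2=2(Y-\tilde\nu)^\top u-|u|^2\le-2h^\top u-|u|^2\le|h|^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cube}]
If $\theta$ maximizes the criterion with weights $w$, then for every $\vartheta$
\begin{equation}\label{eq:cs}
\sum_i(g_\vartheta-g_\theta)(Z_i)\le\sum_i(1-w_i)(g_\vartheta-g_\theta)(Z_i)\le|w-\one|\Big(\sum_i(g_\vartheta-g_\theta)^2(Z_i)\Big)^{1/2}.
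\end{equation}
Let $\bar r\ge r$ be the constant of Lemma~\ref{lem:tilt}(i), and let $\bar\Theta$ be the region $\hat\Theta^{PC}$ with $\bar r$ in place of $r$. By Eq.~(\ref{eq:cs}), $\bar\Theta$ contains both regions. It is therefore enough to prove (ii) and (iii) for $\bar\Theta$.

\medskip\noindent\textbf{Step 1: proof of (ii).}
By Assumption~\ref{as:cube}(ii) and compactness, $Pg_\theta\le-c|\theta-\theta_0|^2$ on $\Theta$ for some $c>0$. Put $\delta_j=2^jn^{-1/3}$. If $\bar\Theta$ contains a point with $\delta_{j-1}<|\theta-\theta_0|\le\delta_j$, then its comparison with $\vartheta=\theta_0$ gives
\[
cn\delta_{j-1}^2\le\sup_{|\theta-\theta_0|\le\delta_j}\Big|\sum_i\big(g_\theta(Z_i)-Pg_\theta\big)\Big|+\bar r\Big(\sum_i\bar g_{\delta_j}^2(Z_i)\Big)^{1/2}.
\]
The right side has expectation at most $C'\sqrt{n\delta_j}$, by Assumption~\ref{as:cube}(iii) and the maximal inequality in van der Vaart and Wellner (1996, Theorem 2.14.1). By Markov's inequality, the event has probability at most $C''2^{-3j/2}$. Summing over large $j$ proves (ii).

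\medskip\noindent\textbf{Step 2: the local process and proof of (iii).}
Put
\[
f_{n,s}=n^{-1/3}g_{\theta_0+n^{-1/3}s},\qquad\M_n^w(s)=\sum_iw_if_{n,s}(Z_i),\qquad Q(s)=\tfrac12s^\top Vs,
\]
and $B_K=\{s:|s|\le K\}$. Assumption~\ref{as:cube}(iv) implies that $\rho(\lambda s)=|\lambda|\rho(s)$. Let $G$ be the continuous centered Gaussian process with covariance
\[
\Gamma(s,t)=\tfrac12\big(\rho(s)+\rho(t)-\rho(s-t)\big).
\]
The classes $\{\sqrt nf_{n,s}:s\in B_K\}$ are VC-subgraph. Their envelopes are $O(n^{1/6})$ uniformly and have bounded second moments. By Assumption~\ref{as:cube}(ii) and (iv), and van der Vaart and Wellner (1996, Theorem 2.11.22),
\begin{equation}\label{eq:weak}
\M_n^{\one}\leadsto G-Q\quad\text{in }\ell^\infty(B_K)\text{ for every }K.
\end{equation}
For fixed $t$, the mean of $\sum_if_{n,s}(Z_i)f_{n,t}(Z_i)$ converges to $\Gamma(s,t)$ uniformly over $s\in B_K$. By the maximal inequality, its deviation from the mean is uniformly $O_P(n^{-1/3})$. The conditions of Lemma~\ref{lem:tilt}(ii) thus hold on every $B_K$.

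If $\theta_0\in\bar\Theta$, then $\M_n^{\one}(s)\le\bar r(\sum_if_{n,s}^2(Z_i))^{1/2}$ for all admissible $s$. Pass to the limit at finitely many points, and then let these points become dense. This gives
\[
\limsup_n\Pr(\theta_0\in\bar\Theta)\le\Pr\big(G(s)-Q(s)\le\bar r\sqrt{\rho(s)}\text{ for all }s\big).
\]
Along a ray, $G$ is a scaled Brownian motion. The last probability is therefore zero by the law of the iterated logarithm at the origin.

\medskip\noindent\textbf{Step 3: coverage in the limit.}
Let $\B$ be the space of continuous functions on $\R^d$ that are $o(|s|^{3/2})$ at infinity, with the norm $\sup_s|g(s)|/(1+|s|^{3/2})$. By scaling, $\E\sup_{|s|\le2^j}|G(s)|$ is proportional to $2^{j/2}$, so $G\in\B$ almost surely.

Put $S(g)=\argmax_s\{g(s)-Q(s)\}$. This set is non-empty and compact, and its radius is bounded in terms of $\|g\|_\B$. The correspondence $S$ has a closed graph. By Carath\'eodory's theorem, so does $T(g)=\conv AS(g)$. The reflection $(Rg)(s)=g(-s)$ preserves the law of $G$, and $T(Rg)=-T(g)$.

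Fix $r_0\in(0,r)$ and define the compact convex set
\[
\mathcal C(g)=\conv\bigcup_{\|h\|_\Hs\le r_0}AS(g+h).
\]
Theorem~\ref{thm:main} gives $\Pr(0\in\mathcal C(G))\ge\Pr(\chi^2_q\le r_0^2)$.

\medskip\noindent\textbf{Step 4: linear functions belong locally to $\Hs$.}
As a limit of squared Hilbert distances, $\rho(s-t)$ is conditionally negative definite. By Schoenberg's theorem and homogeneity, $e^{-\rho}$ is the characteristic function of a symmetric $1$-stable law. Hence $\rho(s)=\int|u^\top s|\,\pi(\dx u)$ for a finite measure $\pi$ on the unit sphere; see Samorodnitsky and Taqqu (1994, Theorem 2.4.3). The matrix $\Omega=\int uu^\top\pi(\dx u)$ is invertible because $\rho(s)>0$ for $s\ne0$.

The functions $k_s(u,t)=\one\{t\le u^\top s\}-\one\{t\le0\}$ have inner products $\Gamma$ in $L^2(\pi\otimes\dx t)$. Therefore $s\mapsto\langle\phi,k_s\rangle$ belongs to $\Hs$, with norm at most $\|\phi\|_{L^2}$. Take $\phi(u,t)=z^\top\Omega^{-1}u\,\one\{|t|\le K\}$ for $z\in\R^d$. We obtain $h_{K,z}\in\Hs$ such that
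\begin{equation}\label{eq:linear}
h_{K,z}(s)=z^\top s\quad\text{on }B_K,\qquad\|h_{K,z}\|_\Hs\le C_K|z|.
\end{equation}

\medskip\noindent\textbf{Step 5: the origin is almost surely not on the boundary of $\mathcal C(G)$.}
For $y\in\R^d$, put $\ell_y(s)=-y^\top Vs$. The map $g\mapsto g(\cdot+y)-g(y)$ preserves the law of $G$, and hence the balls of $\Hs$. Also, $Q(s+y)=Q(s)-\ell_y(s)+Q(y)$. Consequently, $\mathcal C(G)-Ay$ has the law of $\mathcal C(G+\ell_y)$. The boundary of a convex set is Lebesgue null and $A$ is onto. By Fubini's theorem,
\[
\Pr\big(0\in\partial\mathcal C(G+\ell_y)\big)=\Pr\big(Ay\in\partial\mathcal C(G)\big)=0\quad\text{for almost every }y.
\]
Define $\mathcal C_K$ in the same way as $\mathcal C$, but with maximization over $B_K$. Maximizers are bounded in terms of the norm. Hence there are $\epsilon_K\to0$ such that $\Pr(\mathcal C_K(G+\ell_y)\ne\mathcal C(G+\ell_y))\le\epsilon_K$ for all $|y|\le1$. By Eq.~(\ref{eq:linear}), the restrictions of $G$ and $G+\ell_y$ to $B_K$ are within $C_K|Vy|$ in total variation. For almost every $|y|\le1$, it follows that
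\[
\Pr(0\in\partial\mathcal C(G))\le2\epsilon_K+C_K|Vy|.
\]
Let $y\to0$ and then $K\to\infty$. Together with Step 3, this shows that the origin is interior to $\mathcal C(G)$ with probability at least $\Pr(\chi^2_q\le r_0^2)$.

\medskip\noindent\textbf{Step 6: finitely many shifts suffice.}
Suppose that the origin is interior to $\mathcal C(G)$, and let $v\in\R^q$ be a unit vector. There are $h_0$ with $\|h_0\|_\Hs\le r_0$ and $s_0\in S(G+h_0)$ with $v^\top As_0>0$. Take $K$ such that $S(G+h)\subset B_K$ whenever $\|h\|_\Hs\le r$. Put $h=h_0+\eta h_{K,A^\top v}$, with $\eta>0$ so small that $\|h\|_\Hs<r$. For $s\in S(G+h)$, adding the optimality inequalities for $s$ and $s_0$ gives $v^\top As\ge v^\top As_0$. Thus
\begin{equation}\label{eq:strict}
v^\top As>0\quad\text{for all }s\in S(G+h).
\end{equation}
Property~(\ref{eq:strict}) is open in $(v,h)$. We may therefore take $h$ in the countable dense set of rational combinations of the functions $\Gamma(t,\cdot)$ with rational $t$. By compactness of the sphere, finitely many such $h$ serve all $v$.

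Fix $\epsilon>0$. By the above, there are a deterministic finite set $H$ of such combinations, all of norm less than $r$, and a deterministic $K$ with the following property. With probability at least $\Pr(\chi^2_q\le r_0^2)-\epsilon$, every unit $v$ satisfies Eq.~(\ref{eq:strict}) for some $h\in H$, and $S(G+h)\subset B_K$ for all $h\in H$. Enlarge $K$ so that $B_K$ contains the points $t$ used in $H$, and so that $n^{1/3}(\bar\Theta-\theta_0)\subset B_K$ with limiting probability at least $1-\epsilon$.

\medskip\noindent\textbf{Step 7: proof of (i).}
For bounded functions $x=(x_h)_{h\in H}$ on $B_K$, put
\[
J(x)=\inf_{|v|=1}\max_{h\in H}\Big\{\sup_{s\in B_K}x_h(s)-\sup_{s\in B_K,\,v^\top As\le0}x_h(s)\Big\}.
\]
The functional $J$ is Lipschitz in the supremum norm. For continuous $x$, the expression in braces is lower semicontinuous in $v$, so the infimum is attained. Hence $J((G+h-Q)_{h\in H})>0$ on the event of Step 6.

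Let $w^h$ be the weights of Lemma~\ref{lem:tilt}(ii). By Eq.~(\ref{eq:weak}) and the portmanteau theorem,
\[
\liminf_n\Pr\big(J((\M_n^{w^h})_{h\in H})>0\big)\ge\Pr(\chi^2_q\le r_0^2)-\epsilon.
\]
With probability tending to one, $w^h\in\W_n$ and $|w^h-\one|\le r$ for all $h\in H$. By Eq.~(\ref{eq:cs}), the corresponding maximizers then belong to both regions.

Suppose, in addition, that $J>0$ and $n^{1/3}(\bar\Theta-\theta_0)\subset B_K$. Then for every unit $v$, one of these maximizers satisfies $v^\top A(\theta-\theta_0)>0$. No hyperplane can separate $A\theta_0$ from $A\hat\Theta$, so $A\theta_0\in\conv A\hat\Theta$. The limiting coverage is thus at least $\Pr(\chi^2_q\le r_0^2)-2\epsilon$. Let $\epsilon\downarrow0$ and $r_0\uparrow r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rdd}]
Write $(x_1,\dots,x_4)=(b_n,2b_n,-b_n,-2b_n)$ and $(\lambda_1,\dots,\lambda_4)=(2,-1,-2,1)$. Let $f_j$, $\Sigma_j$, and $m_j'$ be the one-sided limits on the side of $x_j$, and let $l\le k$ index the responses. By Assumption~\ref{as:rdd}(iv),
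\begin{equation}\label{eq:bias}
\sum_j\lambda_jm(x_j)=\delta+O(b_n^{1+\beta})=\delta+o(n^{-1/3}).
\end{equation}

\medskip\noindent\textbf{Step 1: a rate that is uniform in the weights.}
Fix a response and a point $x=x_j+tn^{-1/3}$. For large $n$, the points $x\pm n^{-1/3}$ lie on the same side of the cutoff as $x_j$. The number $N_0$ of observations in $(x,x+n^{-1/3}]$ satisfies $N_0/n^{2/3}\to f_j$ in probability.

Number the observations on this side of the cutoff from $x+n^{-1/3}$ leftwards. The max--min formula, monotonicity, and Lemma~\ref{lem:tilt}(i) give, for all $w\in\W_n$ and $N_0>\bar r^2$,
\[
\hat m^w(x)\le m(x+n^{-1/3})+\max_{N\ge N_0}\frac{|\sum_{i\le N}\varepsilon_i|+\bar r(\sum_{i\le N}\varepsilon_i^2)^{1/2}}{N-\bar r\sqrt N}.
\]
Conditionally on the design, $\max_{N\ge N_0}|\sum_{i\le N}\varepsilon_i|/N=O_P(N_0^{-1/2})$ by the H\'ajek--R\'enyi inequality. Moreover,
\[
\max_{N\ge N_0}N^{-2}\sum_{i\le N}\varepsilon_i^2\le\sum_i\frac{\varepsilon_i^2}{(i\vee N_0)^2},
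\]
and the right side has conditional mean $O(1/N_0)$. The lower bound on $\hat m^w(x)$ is obtained in the same way, counting rightwards from $x-n^{-1/3}$.

Hence for every $\epsilon>0$ there is $L$, not depending on $t$, such that
\begin{equation}\label{eq:rate}
\limsup_n\Pr\Big(\sup_{w\in\W_n}|\hat m^w(x)-m(x)|>Ln^{-1/3}\Big)\le\epsilon.
\end{equation}
With $t=0$, Eq.~(\ref{eq:bias}) and the smoothness of $\varphi$ give the second claim of the theorem.

\medskip\noindent\textbf{Step 2: localization.}
Choose $K$ with $K\min_{j,l}m'_{jl}>2L$, and apply Eq.~(\ref{eq:rate}) at $t=-K,0,K$. With limiting probability at least $1-12k\epsilon$,
\[
\hat m^w(x_j-Kn^{-1/3})<\hat m^w(x_j)<\hat m^w(x_j+Kn^{-1/3})
\]
for all $j$, all responses, and all $w\in\W_n$. The constant block that determines $\hat m^w(x_j)$ then lies in the window $|X-x_j|\le Kn^{-1/3}$. The endpoints of this block form a saddle point in the max--min formula. Therefore $\hat m^w(x_j)$ is unchanged when the fit is computed from the window alone. Let $\hat\delta_K(w)$ be the estimator based on these windowed fits.

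\medskip\noindent\textbf{Step 3: the local processes.}
For $|t|\le K$, put $I_{jt}(x)=\one\{x\le x_j+tn^{-1/3}\}-\one\{x\le x_j\}$ and
\[
\M^w_{n,j}(t)=n^{-1/3}\sum_iw_i\big(Y_i-m(x_j)\big)I_{jt}(X_i),\qquad F^w_{n,j}(t)=n^{-2/3}\sum_iw_iI_{jt}(X_i).
\]
For each response, the windowed value of $n^{1/3}(\hat m^w(x_j)-m(x_j))$ is the right slope at zero of the greatest convex minorant of the diagram $t\mapsto(F^w_{n,j}(t),\M^w_{n,j}(t))$. Since $|F^w_{n,j}-F^{\one}_{n,j}|\le\bar rn^{-1/6}$, we have $F^w_{n,j}(t)\to f_jt$ in probability, uniformly in $t$ and $w\in\W_n$.

The four windows are eventually disjoint. The function classes involved are VC-subgraph, and the fourth moment bound gives the Lindeberg condition. By van der Vaart and Wellner (1996, Theorem 2.11.22), jointly in $j$,
\[
\M^{\one}_{n,j}\leadsto G_j+Q_j,\qquad Q_j(t)=\tfrac12f_jm_j't^2.
\]
Here the $G_j$ are independent two-sided $k$-dimensional Brownian motions with covariance matrices $f_j\Sigma_j$. The conditions of Lemma~\ref{lem:tilt}(ii) hold with the index $(j,l,t)$. Indeed, the fourth powers of the summands have total mean $O(n^{-2/3})$, so the largest summand is $o_P(1)$. The sums of products converge uniformly by the maximal inequality, as in Step 2 of the previous proof.

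\medskip\noindent\textbf{Step 4: coverage in the limit.}
For $x\in C[-K,K]$, let $\mathcal D(x)$ be the subdifferential at zero of its greatest convex minorant. With $A_l$ the $l$th column of $A$, define on $\B=C[-K,K]^{4k}$
\[
T(g)=\sum_{j,l}\frac{\lambda_j}{f_j}A_l\,\mathcal D(g_{jl}+Q_{jl}).
\]
Taking the greatest convex minorant is a contraction in the supremum norm, so $T$ satisfies Assumption~\ref{as:sym}(i). Time reversal preserves the law of $G=(G_j)$ and each $Q_j$, and it changes the sign of $\mathcal D$. Fix $r_0\in(0,r)$. By Theorem~\ref{thm:main}, with probability at least $\Pr(\chi^2_q\le r_0^2)$ there is $h_0$ with $\|h_0\|_\Hs\le r_0$ and $0\in T(G+h_0)$.

Almost surely, $\liminf_{t\to0}G_{jl}(t)/\sqrt{|t|}=-\infty$, whereas every $h\in\Hs$ is $O(\sqrt{|t|})$. Hence $G_{jl}+h_{jl}+Q_{jl}$ has no supporting line at zero, and its minorant is affine near zero. Almost surely, then, $T(G+h)$ is a single point for all $h\in\Hs$, and it is continuous in $h$.

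Since each $\Sigma_j$ is positive definite, $\Hs$ contains the linear functions $(z_{jl}t)_{j,l}$. Adding such a function shifts $T$ by $\sum_{j,l}\lambda_jz_{jl}A_l/f_j$. As $A$ has rank $q$, small values of $z$ move $T(G+h_0)=0$ to the vertices of a simplex around the origin.

Approximate these shifts from a countable dense set of finite combinations of the covariance function. We obtain a deterministic finite set $H$ of such combinations, all of norm less than $r$, for which
\[
\Pr\big(0\in\operatorname{int}\conv\{T(G+h):h\in H\}\big)\ge\Pr(\chi^2_q\le r_0^2)-\epsilon.
\]

\medskip\noindent\textbf{Step 5: return to the sample.}
Let $w^h$ be the weights of Lemma~\ref{lem:tilt}(ii). If the diagrams converge uniformly, then the slopes of their minorants converge at every interior point where the limiting minorant is differentiable. By Step 3, Eq.~(\ref{eq:bias}), the continuous mapping theorem, and the delta method,
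\[
\big(n^{1/3}\{\varphi(\hat\delta_K(w^h))-\theta\}\big)_{h\in H}\leadsto\big(T(G+h)\big)_{h\in H}.
\]
Containing the origin in the interior of the hull is an open condition on a finite family of points. By the portmanteau theorem and Step 2,
\[
\liminf_n\Pr(\theta\in\hat C_n)\ge\Pr(\chi^2_q\le r_0^2)-(12k+1)\epsilon.
\]
Let $\epsilon\downarrow0$ and $r_0\uparrow r$.
\end{proof}

\section{Additional technical results}\label{sec:tech}

Gromov (2003) proves that every continuous map from $\R^N$ to $\R^q$ has some fiber whose neighborhoods have at least the Gaussian measure of those of a linear subspace of codimension $q$. We need to know that, for an odd map, the fiber over zero has this property; see also Akopyan and Karasev (2020). We claim no novelty for this lemma and include a proof for completeness. The partition is Gromov's, and the use of optimal transport follows Klartag (2017).

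\begin{lemma}\label{lem:waist}
Let $\gamma$ be the standard Gaussian measure on $\R^N$, let $N>q$, and let $F:\R^N\to\R^q$ be continuous and odd. Then for every $r\ge0$
\[
\gamma\{x:\operatorname{dist}(x,F^{-1}(0))\le r\}\ge\Pr(\chi^2_q\le r^2).
\]
\end{lemma}

\begin{proof}
Replacing $F$ by $F/(1+|F|)$, we may assume that $F$ is bounded. Put $p=\Pr(\chi^2_q\le r^2)$. We will cut a half-space into convex cells that are nearly $q$-dimensional and are centered at zeros of $F$.

\medskip\noindent\textbf{Step 1: centers.}
For a closed convex set $K$ with $\gamma(K)>0$, let $\gamma_K$ be $\gamma$ conditioned on $K$. There is a unique gradient $\tau_K$ of a convex function that pushes $\gamma$ forward to $\gamma_K$; see McCann (1995). It is $1$-Lipschitz by the contraction theorem of Caffarelli (2000). Put $c(K)=\tau_K(0)$. By uniqueness, $c(-K)=-c(K)$.

Suppose that $\one_{K_i}\to\one_K$ almost everywhere. The measures $\gamma_{K_i}$ are tight, so the points $c(K_i)$ are bounded. Any locally uniform limit of the $\tau_{K_i}$ is a gradient of a convex function that pushes $\gamma$ to $\gamma_K$, and hence equals $\tau_K$. By the Arzel\`a--Ascoli theorem, $c(K_i)\to c(K)$.

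\medskip\noindent\textbf{Step 2: thin cells.}
For a coordinate subspace $L$ of dimension $q+1$, put
\[
\omega_L(K)=\min_{u\in L,\,|u|=1}\;\min_{b\in\R}\int|u^\top x-b|\,\dx\gamma_K(x).
\]
We claim that for every $\epsilon>0$ there is $\eta>0$ such that
\begin{equation}\label{eq:thin}
\max_L\omega_L(K)\le\eta\quad\Longrightarrow\quad\gamma_K\{x:|x-c(K)|\le r+\epsilon\}\ge p-\epsilon.
\end{equation}
Otherwise there are sets $K_i$ that violate the conclusion while $\max_L\omega_L(K_i)\to0$. Along a subsequence, $\tau_{K_i}-c(K_i)$ converges locally uniformly to a $1$-Lipschitz gradient $\tau$ with $\tau(0)=0$. For each $L$, some unit vector $u\in L$ makes $u^\top\tau$ constant, and hence zero.

Let $E$ be the span of the range of $\tau$. We have shown that $E^\perp$ meets every $L$ non-trivially. A matrix whose columns span $E$ therefore has no $q+1$ independent rows, so $\dim E\le q$. The potential of $\tau$ is constant along $E^\perp$. With $P_E$ the projection on $E$, this gives $|\tau(x)|=|\tau(P_Ex)|\le|P_Ex|$. By Fatou's lemma,
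\[
\liminf_i\gamma\{|\tau_{K_i}-c(K_i)|\le r+\epsilon\}\ge\gamma\{x:|P_Ex|\le r\}\ge p,
\]
which is a contradiction.

\medskip\noindent\textbf{Step 3: a partition centered at zeros.}
Let $L_1,\dots,L_J$ be a list in which every coordinate subspace of dimension $q+1$ occurs $M$ times. Identify each $L_j$ with $\R^{q+1}$. Take a complete binary tree with $J$ levels of internal nodes.

A configuration consists of a unit vector $u\in L_1$ and, for each internal node $\nu$ at level $j$, a unit vector $(v_\nu,b_\nu)\in L_j\times\R$. The root cell is $\{u^\top x\ge0\}$. The cells of the children $\nu\pm$ are the intersections of the cell of $\nu$ with $\{\pm(v_\nu^\top x+b_\nu)\ge0\}$.

To a leaf with cell $K$ attach
\[
\Psi=\gamma(K)\,\big(F(c(K)),1\big)\in\R^q\times\R,
\]
with $\Psi=0$ if $\gamma(K)=0$. To any other node attach the sum of $\Psi$ over the leaves below it. Consider the map
\[
\Phi:\;S^q\times(S^{q+1})^{2^J-1}\to\R^q\times(\R^{q+1})^{2^J-1}
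\]
that records the first $q$ coordinates of $\Psi_{\mathrm{root}}$ and all differences $\Psi_{\nu+}-\Psi_{\nu-}$. It is continuous by Step 1 and the boundedness of $F$. Its domain and its target have the same dimension.

The map $\Phi$ respects two kinds of symmetry.
\begin{itemize}
\item The flip at a node $\nu$ exchanges the two subtrees below $\nu$ and negates the entry at $\nu$, both in the domain and in the target. The flips generate the automorphism group of the tree.
\item The involution $(u,(v_\nu,b_\nu)_\nu)\mapsto(-u,(-v_\nu,b_\nu)_\nu)$ replaces every cell by its negative. Since $F$ and $c$ are odd, it acts on the target by negating the first $q$ coordinates of every block. It commutes with the flips.
\end{itemize}
Together these form a group of order $2^{2^J}$. The group acts freely on configurations. Indeed, an element that fixes a configuration cannot involve the involution, because of $u$. It then cannot flip the root, and by induction it cannot flip any node.

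Let $\Phi_0$ be the map that deletes the last coordinate of $u$ and of each $v_\nu$. It has the same symmetries. Its zeros are the $2^{2^J}$ configurations in which $u$ and all $v_\nu$ equal plus or minus the last basis vector. These zeros are regular and form a single orbit.

Equivariant maps are sections of a vector bundle over the quotient of the domain. The quotient is a closed manifold, and the rank of the bundle equals its dimension. The parity of the number of zeros of a transversal section does not depend on the section, and for $\Phi_0$ it is odd. Hence every continuous section has a zero, and in particular $\Phi$ has one.

At a zero of $\Phi$, every leaf has $\Psi=2^{-J}(0,1/2)$. Thus every cut bisects its cell, and $F(c(K))=0$ for every leaf cell $K$.

\medskip\noindent\textbf{Step 4: most leaves are thin.}
Let $\xi$ have the law $\gamma$ conditioned on the root cell, so that $\E|\xi|^2=N$. Let $K_j$ be the cell containing $\xi$ after $j$ cuts. Then $a_j=\E[\xi|K_j]$ is a martingale.

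The $j$th cut is made at a median $b$ of $v^\top x$ under $\gamma_{K_{j-1}}$, for some unit vector $v\in L_j$. Therefore
\[
|a_j-a_{j-1}|\ge|v^\top(a_j-a_{j-1})|=\int|v^\top x-b|\,\dx\gamma_{K_{j-1}}(x)\ge\omega_{L_j}(K_{j-1}).
\]
Since $\omega_L$ is a minimum of linear functionals of the measure, $\omega_L(K_j)$ is a supermartingale. By the Cauchy--Schwarz inequality and the orthogonality of martingale increments,
\[
M\,\E\omega_L(K_J)\le\sum_{j:L_j=L}\E|a_j-a_{j-1}|\le\sqrt{MN}.
\]
For $M$ large, the premise of Eq.~(\ref{eq:thin}) therefore holds for $K_J$ with probability at least $1-\epsilon$. Since $F(c(K_J))=0$,
\[
\Pr\big(\operatorname{dist}(\xi,F^{-1}(0))\le r+\epsilon\big)\ge p-2\epsilon.
\]
The zero set is symmetric, so the same bound holds on the opposite half-space. Let $\epsilon\downarrow0$.
\end{proof}

The last lemma shows that empirical likelihood weights reproduce Cameron--Martin shifts.

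\begin{lemma}\label{lem:tilt}
(i) There is $\bar r\ge r$, depending only on $r$, such that $|w-\one|\le\bar r$ for all $n$ and all $w\in\W_n$.

(ii) Let $\M_n^w(s)=\sum_iw_if_{n,s}(Z_i)$ for $s$ in an index set, and let $\Gamma$ be a covariance function on that set. Suppose that $\sup_s|\M_n^{\one}(s)|=O_P(1)$ and that, for every $t$,
\[
\max_i|f_{n,t}(Z_i)|+\sup_s\Big|\sum_if_{n,s}(Z_i)f_{n,t}(Z_i)-\Gamma(s,t)\Big|=o_P(1).
\]
Let $h=\sum_ja_j\Gamma(t_j,\cdot)$ be a finite combination with $\|h\|_\Hs<r$. Then there are weights $w^h$ such that $w^h\in\W_n$ and $|w^h-\one|\le r$ with probability tending to one, and
\[
\sup_s|\M_n^{w^h}(s)-\M_n^{\one}(s)-h(s)|=o_P(1).
\]
\end{lemma}

\begin{proof}
If $\sum_iw_i=n$, then $-2\sum_i\log w_i=2\sum_i(w_i-1-\log w_i)$, which is a sum of non-negative terms. For $w\in\W_n$, each $w_i$ is therefore at most a constant $C_r\ge1$. By Taylor's theorem, $2(w_i-1-\log w_i)\ge(w_i-1)^2/C_r^2$. This proves (i) with $\bar r=C_rr$.

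For (ii), put $u_i=\sum_ja_jf_{n,t_j}(Z_i)$ and $w_i^h=1+u_i-\bar u$, where the average $\bar u$ is $O_P(1/n)$. Then $\sum_iw^h_i=n$ and $\max_i|w_i^h-1|=o_P(1)$. Moreover, in probability,
\[
|w^h-\one|^2\to\sum_{j,l}a_ja_l\Gamma(t_j,t_l)=\|h\|_\Hs^2<r^2.
\]
By the identity above, $-2\sum_i\log w^h_i$ has the same limit. Finally,
\[
\M_n^{w^h}(s)=(1-\bar u)\M_n^{\one}(s)+\sum_iu_if_{n,s}(Z_i),
\]
and the last sum converges to $h(s)$ uniformly in probability.
\end{proof}

\end{document}
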